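# Hilbertian Convex Feasibility Problem: Alternating Projections Can Fail to Converge Strongly from Every Infeasible Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two closed and convex subsets of $\ell^2$ meeting only at the origin are constructed, for which alternating projections stay at a positive distance from the origin from every nonzero starting point. The same holds, under any control, for unrelaxed or underrelaxed convex combinations of exact projections with weights bounded away from zero, and for Pierra's extrapolated method with equal weights. For the same sets, every orbit of Combettes' extrapolated method of parallel projections that starts outside a fixed meager vector subspace stays at a positive distance from the origin, whatever its control, weights, relaxations, and approximate projections. For that general method, exceptional starting points are unavoidable: for any two intersecting closed and convex sets, they are dense. A by-product is a smooth convex function none of whose nonconstant gradient trajectories converges strongly.

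**Key Words.** Alternating projections, Convex feasibility problem, Extrapolated projections, Gradient flow, Hilbert spaces, Hundal's example, Parallel projections, Strong convergence.

**AMS Classification.** 90C25, 65J05, 47H09, 52A41.

## 1. Introduction

Projection methods for finding a common point of closed and convex sets in a Hilbert space converge weakly under mild hypotheses. This was proved for alternating projections by Brègman [4]. Combettes [5] proved it for a much larger class, the extrapolated method of parallel projections (EMOPP). The strong convergence theorems of [5], by contrast, impose regularity conditions on the sets.

Hundal [8] showed that some condition is needed, by exhibiting a cone and a half-space for which an orbit of alternating projections does not converge strongly. Variants and simplifications appear in [9], [11], and most recently [3], and the barycentric method is treated in [2]. These examples analyze specially chosen orbits of specific methods, and so they leave room for weaker positive results. Without any regularity, one might still hope for strong convergence from a well-chosen infeasible starting point. One might also hope to obtain it from a given starting point by exploiting the freedom that EMOPP allows at each iteration.

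The purpose of this paper is to rule out both possibilities with one explicit pair of sets. The methods under study are as follows.

**Definition 1.1** [5]. Let $S_1$ and $S_2$ be closed and convex subsets of a real Hilbert space $\Xi$, with $S=S_1\cap S_2\neq\emptyset$. Given $\delta\in\,]0,1/2[$ and $(\varepsilon,\eta)\in\,]0,1]^2$, an *orbit of EMOPP* is a sequence such that

$$(\forall n\in\mathbb N)\quad a_{n+1}=a_n+\lambda_n\sum_{i\in I_n}w_{i,n}v_{i,n},\qquad v_{i,n}=P_{i,n}(a_n)-a_n, \tag{1.1}$$

subject to the following rules.

- (a) The control $I_n$ is a nonempty subset of $\{1,2\}$.
- (b) $P_{i,n}$ projects onto a closed and convex set containing $S_i$, and $\|v_{i,n}\|\ge\eta\, d(a_n,S_i)$.
- (c) The weights $(w_{i,n})_{i\in I_n}$ are nonnegative with sum 1, and $w_{i,n}\ge\delta$ if $a_n\notin S_i$.
- (d) $0<\lambda_n\le(2-\varepsilon)L_n$, where $L_n=1$ if $a_n\in\bigcap_{i\in I_n}S_i$ and, otherwise,

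$$L_n=\frac{\sum_{i\in I_n}w_{i,n}\|v_{i,n}\|^2}{\big\|\sum_{i\in I_n}w_{i,n}v_{i,n}\big\|^2}. \tag{1.2}$$

**Definition 1.2.** An orbit is *tempered* if each $P_{i,n}$ is the exact projection $P_i$ onto $S_i$ and each iteration satisfies one of the following conditions:

- (A) $\lambda_nw_{i,n}\le1$ for every $i\in I_n$;
- (B) $I_n=\{1,2\}$, $w_{1,n}=w_{2,n}=1/2$, and $\lambda_n\le L_n$.

Condition (A) holds whenever $\lambda_n\le1$, in particular for alternating projections and the barycentric method. Condition (B) covers Pierra's extrapolated method [13] with equal weights.

We construct $S_1,S_2\subset\ell^2$ with $S=\{0\}$ and the following properties.

- There is a meager vector subspace $W$ such that $\inf_n\|a_n\|>0$ for **every orbit** with $a_0\notin W$ (Theorem 4.1).
- For tempered orbits, $\inf_n\|a_n\|>0$ for **every starting point** $a_0\neq0$ (Theorem 4.2).

In both cases the lower bound is explicit and depends only on $(a_0,\delta,\varepsilon,\eta)$. It therefore holds even if the choices in (a)–(d) are made with full knowledge of the problem. We know of no earlier example with either property.

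**Remark 1.1.** By Remark 2.1 of [5], $L_n$ is well defined and $L_n\ge1$. In [5] it is also required that $\lambda_n\ge\varepsilon$. Our lower bounds do not need this, and the orbits built in Section 5 satisfy it. If $\lambda_n\geq\varepsilon$ and each set is selected with bounded gaps, every orbit converges weakly to a point in $S$ [5, Theorem 4.2].

**Remark 1.2.** Turning a vector slowly through infinitely many orthogonal directions is the mechanism of the examples of Genel and Lindenstrauss [6], Baillon [1], and Hundal [8], and we use it too. Two further ingredients are needed here. The first is a bound on the length of an arbitrary orbit. The second is a positive slack in each inequality defining the sets. Finitely many of these inequalities then hold on a ball, which a tempered orbit can barely enter before the later inequalities start to turn it.

Section 2 contains estimates valid for any two sets. The pair is constructed in Section 3 and the lower bounds are proved in Section 4. Section 5 shows that the conclusion for tempered orbits cannot extend to all orbits, for any pair of sets.

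## 2. General Propositions

**Notations.** The scalar product is $\langle\cdot\mid\cdot\rangle$ and $\xi_+=\max\{\xi,0\}$. We set

$$D(x)=\max_{i\in\{1,2\}}d(x,S_i),\qquad \psi(a,z)=2\langle a\mid z\rangle-\|a\|^2=\|z\|^2-\|a-z\|^2 .$$

In this section $0\in S$ and $(a_n)_{n\ge0}$ is an arbitrary orbit. With it we associate

$$\mu_{i,n}=\lambda_nw_{i,n},\quad \Lambda_n=\sum_{i\in I_n}\mu_{i,n}\|v_{i,n}\|,\quad R=\max\{1,\|a_0\|\},\quad \Gamma=\frac{5R^2}{\delta\varepsilon^2\eta^3},\quad \omega=\inf_{n\geq 0}\|a_n\|. \tag{2.1}$$

Note that $\|a_{n+1}-a_n\|\le\Lambda_n$ and $\Gamma\ge5R$.

**Proposition 2.1.** *For every $z\in\Xi$ and $n\in\mathbb N$,*

$$\|a_{n+1}-z\|^2\le\|a_n-z\|^2-\varepsilon\sum_{i\in I_n}\mu_{i,n}\|v_{i,n}\|^2+2\sum_{i\in I_n}\mu_{i,n}\|v_{i,n}\|\,d(z,S_i). \tag{2.2}$$

*In particular, $(\|a_n\|)_{n\ge0}$ is nonincreasing, with limit $\omega$.*

*Proof.* The point $P_i(z)$ lies in the set onto which $P_{i,n}$ projects. Hence $\langle v_{i,n}\mid P_i(z)-P_{i,n}(a_n)\rangle\ge0$, and

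$$\langle v_{i,n}\mid z-P_{i,n}(a_n)\rangle\ge-\|v_{i,n}\|\,d(z,S_i). \tag{2.3}$$

Equivalently, $\langle v_{i,n}\mid z-a_n\rangle\ge\|v_{i,n}\|^2-\|v_{i,n}\|d(z,S_i)$. Moreover, rule (d) gives $\|a_{n+1}-a_n\|^2\le(2-\varepsilon)\sum_i\mu_{i,n}\|v_{i,n}\|^2$. Expanding $\|(a_n-z)+(a_{n+1}-a_n)\|^2$ yields (2.2). For the last assertion take $z=0$. □

**Proposition 2.2.** *Let $\theta\in\,]0,1]$ and $p\le q$, and suppose that $D(a_n)>\theta$ for $p\le n<q$. Then:*

- (i) $\sum_{n=p}^{q-1}\Lambda_n\le\Gamma/\theta$;
- (ii) $(\forall z\in\Xi)\ \ \psi(a_q,z)\ge\psi(a_p,z)-2\Gamma D(z)/\theta$.

*Proof.* (i) Call $n\in\{p,\dots,q-1\}$ *major* if $d(a_n,S_i)=D(a_n)$ for some $i\in I_n$, and *minor* otherwise. We always have $\Lambda_n\le\lambda_nD(a_n)$. If $n$ is major, (2.2) with $z=0$ gives

$$\|a_n\|^2-\|a_{n+1}\|^2\ge\varepsilon\lambda_n\delta\eta^2D(a_n)^2\ge\varepsilon\delta\eta^2\theta\Lambda_n .$$

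The sum $\Sigma$ of the $\Lambda_n$ over the major indices is therefore at most $R^2/(\varepsilon\delta\eta^2\theta)$.

Put $d_n=\min_i d(a_n,S_i)$. For every $n$ we have $d_{n+1}\le d_n+\Lambda_n$. If $n$ is minor, then $I_n=\{i\}$ with $d(a_n,S_i)=d_n$, and (2.2) with $z=P_i(a_n)$ gives $d_{n+1}^2\le d_n^2-\varepsilon\eta\Lambda_nd_n$. Hence

$$d_{n+1}\le d_n-\varepsilon\eta\Lambda_n/2.$$

This also holds when $d_n=0$, since then $\Lambda_n=0$. As $d_p\le R$, the sum over the minor indices is at most $2(R+\Sigma)/(\varepsilon\eta)$. The total is at most $(2R+3\Sigma)/(\varepsilon\eta)\le\Gamma/\theta$.

(ii) Sum (2.2) and apply (i). □

## 3. Construction of the Sets

In Sections 3 and 4, $\Xi=\ell^2(\mathbb N)$, $(e_k)_{k\ge0}$ is its canonical basis, and $x(k)=\langle x\mid e_k\rangle$. Put $t_k=2^{-10^k}$, so that

$$t_{k+1}=t_k^{10},\qquad \sum_{l\ge k}t_l\le2t_k,\qquad (1+\sqrt k)\,t_k\le1. \tag{3.1}$$

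Starting from $m_1=1$, define

$$(\forall j\ge1)\quad \rho_j=t_{m_j},\qquad N_j=1/\rho_j,\qquad m_{j+1}=m_j+N_j+2. \tag{3.2}$$

The $j$th *block* of indices consists of the *carrier* $m_j$, the *gates* $m_j+1,\dots,m_j+N_j$, and the *free index* $m_{j+1}-1$. The index $0$ is also free. Let $K_1$ be the set of all gates and $K_2$ the set of all gates and carriers. For $j\ge0$, let $Q_j$ be the orthogonal projection onto $\operatorname{span}\{e_k\mid k<m_{j+1}\}$.

For $j\ge1$ and $\phi\in[0,\pi/2]$, set

$$h_j(\phi,x)=\|Q_{j-1}x\|\sin\phi-x(m_j)\cos\phi,\qquad \ell_j(x)=\sum_{k=0}^{m_j}x(k). \tag{3.3}$$

The function $h_j$ is convex and 1-Lipschitz in $x$, and $\|x\|$-Lipschitz in $\phi$. To the indices $m_j\le k\le m_j+N_j$ we attach the angles $\phi_k=(k-m_j)\pi\rho_j/2$, which run from $0$ to $\pi/2$.

**Definition 3.1.** Let $\zeta_1=1$ and $\zeta_2=-1$. If $k$ is a gate of the $j$th block, put $f_{i,k}=t_k^2\big(h_j(\phi_k,\cdot)+\zeta_i\ell_j\big)$. If $k$ is a carrier, put $f_{2,k}=0$. For $i\in\{1,2\}$, define

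$$g_{i,k}(x)=\zeta_ix(k)+f_{i,k}(x)-t_k^3,\qquad S_i=\{x\in\Xi\mid(\forall k\in K_i)\ \ g_{i,k}(x)\le0\}. \tag{3.4}$$

Whenever $g_{i,k}$ is written, it is understood that $k\in K_i$. Each $f_{i,k}$ is convex, vanishes at $0$, depends only on coordinates of index less than $k$, and is $t_k$-Lipschitz by (3.1). Thus $g_{i,k}$ is convex and 2-Lipschitz, and $S_i$ is a closed and convex proper subset of $\Xi$ containing $0$.

**Lemma 3.1.** *Put $V_i(x)=\big(\sum_{k\in K_i}g_{i,k}(x)_+^2\big)^{1/2}$. For every $x\in\Xi$ the following statements hold:*

- (i) $V_i(x)/2\le d(x,S_i)\le2V_i(x)$.
- (ii) *Let $M\geq 0$. If $g_{i,k}(x)\le0$ for $k<p$ and $g_{i,k}(x)\le Mt_k$ for $k\ge p$, then $d(x,S_i)\le4Mt_p$.*
- (iii) *If $m_j\le k\le m_j+N_j$ and $D(x)\le t_k^3$, then $h_j(\phi_k,x)\le3\rho_j$.*
- (iv) $S_1\cap S_2=\{0\}$.
- (v) *All coordinates of $P_1(x)-x$ are nonpositive, and all those of $P_2(x)-x$ are nonnegative.*

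*Proof.* (i) The map $F_i\colon x\mapsto\zeta_ix+\sum_{k\in K_i}(f_{i,k}(x)-t_k^3)e_k$ differs from $\zeta_i\mathrm{Id}$ by a map with Lipschitz constant at most $\sum_{k\ge1}t_k\le1/2$. Hence it is a bijection, and both $F_i$ and $F_i^{-1}$ are 2-Lipschitz. With $O_i=\{y\mid(\forall k\in K_i)\ y(k)\le0\}$, we have $S_i=F_i^{-1}(O_i)$ and $V_i(x)=d(F_i(x),O_i)$. This gives (i).

(ii) follows from (i) and (3.1).

(iii) We have $g_{i,k}(x)\le2t_k^3$. If $k$ is a gate, adding the two inequalities gives $2t_k^2h_j(\phi_k,x)\le6t_k^3$, so $h_j(\phi_k,x)\le3t_k\le3\rho_j$. If $k=m_j$, then $h_j(0,x)=g_{2,k}(x)+t_k^3\le3t_k^3\le3\rho_j$.

(iv) If $D(x)=0$, then (iii) with $\phi_k=\pi/2$ gives $\|Q_{j-1}x\|\le3\rho_j$ for every $j$. Hence $x=0$.

(v) The function $h_j(\phi,\cdot)$ is 1-Lipschitz and depends only on the coordinates $0,\dots,m_j$. Consequently each $g_{1,k}$ is nondecreasing, and each $g_{2,k}$ nonincreasing, in every coordinate. Thus $P_i(x)-\zeta_ie_l\in S_i$ for every $l$, and therefore $\langle P_i(x)-x\mid-\zeta_ie_l\rangle\ge0$. □

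## 4. Failure of Strong Convergence

Throughout this section, $(a_n)_{n\ge0}$ is an orbit for the sets (3.4), and the notations (2.1) are in force.

### 4.1. Arbitrary Orbits

We compare the orbit with a moving test point. For $j\ge0$, let $\Omega_j$ be the set of all $y\in\Xi$ such that, for $i\in\{1,2\}$ and $k\in K_i$,

$$g_{i,k}(y)\le0\ \text{ if }k<m_{j+1},\qquad \zeta_iy(k)\le0\ \text{ if }k\ge m_{j+1}. \tag{4.1}$$

Thus $y$ satisfies the constraints of the first $j$ blocks, vanishes at the later gates, and is nonnegative at the later carriers.

**Lemma 4.1.** *Suppose that $D(a_n)\to0$. Let $j\ge1$, $y\in\Omega_{j-1}$, and $p\in\mathbb N$. Then there exist $q\ge p$ and $y'\in\Omega_j$ such that*

$$Q_{j-1}y'=0,\qquad\|y'\|\le(1+\rho_j)\|y\|,\qquad\psi(a_q,y')\ge\psi(a_p,y)-7\Gamma\rho_j\|y\|.$$

*Proof.* Write $m,N,\rho$ for $m_j,N_j,\rho_j$, and let $\alpha=\pi\rho/2$. By (4.1),

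$$y=r(u\cos\phi_*+e_m\sin\phi_*)+\bar y,$$

where $u=Q_{j-1}u$ is a unit vector, $0\le r\le\|y\|$, $\phi_*\in[0,\pi/2]$, and $\bar y$ is supported on the indices greater than $m+N$. Define a linear operator by

$$Ax=x-\ell_j(x)\sum_{l=m+1}^{m+N}t_l^2e_l .$$

By (3.1), $\|A-\mathrm{Id}\|\le\sum_{l>m}t_l\le\rho$. For $m\le k\le m+N$, put

$$\vartheta_k=\max\{\phi_*,\phi_k\},\qquad y_k=r(u\cos\vartheta_k+e_m\sin\vartheta_k)+\bar y,\qquad z_k=Ay_k .$$

Then $y_m=y$, $\|y_k\|=\|y\|$, and $\|z_k\|\le(1+\rho)\|y\|\le 2\|y\|$.

We first evaluate the constraints $g_{i,l}$ at $z_k$.

- If $l<m$, then $g_{i,l}(z_k)=g_{i,l}(Q_{j-1}z_k)\le0$ by convexity, since $Q_{j-1}z_k$ lies on the segment from $0$ to $Q_{j-1}y$.
- If $l=m$, then $g_{2,m}(z_k)\le0$, since $z_k(m)\ge0$.
- If $m<l\le m+N$, then $z_k(l)+t_l^2\ell_j(z_k)=0$, so that $g_{i,l}(z_k)=t_l^2r\sin(\phi_l-\vartheta_k)-t_l^3$. This is negative for $l\le k$ and at most $\|y\|t_l$ for $l>k$.
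- If $l>m+N$, then $\zeta_iz_k(l)=\zeta_iy(l)\le0$, so that $g_{i,l}(z_k)\le2\|y\|t_l$.

Hence $y'=z_{m+N}$ belongs to $\Omega_j$ and has the first two required properties. In addition, Lemma 3.1(ii) gives $D(z_k)\le8\|y\|t_{k+1}$.

Set $n_{m-1}=p$. For $m\le k\le m+N$, let $n_k$ be the least $n\ge n_{k-1}$ such that $D(a_n)\le t_k^3$. Proposition 2.2(ii) yields

$$\psi(a_{n_k},z_k)-\psi(a_{n_{k-1}},z_k)\ge-16\Gamma\|y\|t_k^7\ge-\Gamma\|y\|t_k. \tag{4.2}$$

Next, we estimate the cost of moving the test point. Let $m\le k<m+N$ and $a=a_{n_k}$. By Lemma 3.1(iii), $h_j(\phi,a)\le3\rho+R\alpha\le5R\rho$ for $\phi\in[\phi_k,\phi_{k+1}]$. Either $y_{k+1}=y_k$ or this interval contains $[\vartheta_k,\vartheta_{k+1}]$. In both cases,

$$\begin{aligned}\langle a\mid y_{k+1}-y_k\rangle&=r\int_{\vartheta_k}^{\vartheta_{k+1}}\big(a(m)\cos\phi-\langle a\mid u\rangle\sin\phi\big)\,d\phi\\&\ge-r\int_{\vartheta_k}^{\vartheta_{k+1}}h_j(\phi,a)\,d\phi\ \ge\ -5R\rho\alpha\|y\|.\end{aligned}$$

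Since $\|y_{k+1}-y_k\|\le\alpha\|y\|$ and $\|A-\mathrm{Id}\|\le\rho$, we obtain

$$\psi(a_{n_k},z_{k+1})-\psi(a_{n_k},z_k)\ge-12R\rho\alpha\|y\|. \tag{4.3}$$

Finally, $\psi(a_p,z_m)-\psi(a_p,y)\ge-2R\rho\|y\|$. Add this inequality to all the inequalities (4.2) and (4.3), and take $q=n_{m+N}$. As $N\alpha=\pi/2$, the total loss is at most $(2\Gamma+6\pi R+2R)\rho\|y\|\le7\Gamma\rho\|y\|$. □

**Proposition 4.1.** *For every orbit, every $(j,p)\in\mathbb N^2$, and every $y\in\Omega_j$,*

$$2\langle a_p\mid y\rangle-\|a_p\|^2\le(2\omega+30\Gamma\rho_{j+1})\|y\|. \tag{4.4}$$

*Proof.* Suppose first that $D(a_n)\to0$. Repeated use of Lemma 4.1 provides a nondecreasing sequence $(q_l)_{l>j}$ and points $y^{(l)}\in\Omega_l$ such that $Q_{l-1}y^{(l)}=0$ and

$$\|y^{(l)}\|\le\|y\|\prod_{k>j}(1+\rho_k)\le(1+4\rho_{j+1})\|y\|\le2\|y\|.$$

Since $\sum_{k>j}\rho_k\le2\rho_{j+1}$, they also satisfy

$$\psi(a_p,y)\le2\langle a_{q_l}\mid y^{(l)}\rangle+28\Gamma\rho_{j+1}\|y\|.$$

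The points $y^{(l)}$ converge weakly to $0$. If $(q_l)$ is bounded, the scalar product therefore tends to $0$. Otherwise $\|a_{q_l}\|\to\omega$, and the upper limit of the scalar product is at most $(\omega+4R\rho_{j+1})\|y\|$. As $8R\le2\Gamma$, (4.4) follows in both cases.

In general, fix $n\ge p$ and replace the iterations after $a_n$ by unrelaxed exact alternating projections. The new sequence is an orbit with the same constants. Its steps tend to $0$ by (2.2), and hence so do its distances to both sets. Its norms have infimum at most $\|a_n\|$. Thus (4.4) holds with $\|a_n\|$ in place of $\omega$, and we let $n\to+\infty$. □

**Theorem 4.1.** *Every orbit of EMOPP for the sets (3.4) satisfies*

$$\inf_{n\ge0}\|a_n\|\ \ge\ \sup_{j\ge1}\big(|a_0(m_j-1)|-15\Gamma\rho_j\big). \tag{4.5}$$

*For every choice of $(\delta,\varepsilon,\eta)$, the right-hand side is positive whenever $a_0$ lies outside the meager vector subspace*

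$$W=\Big\{x\in\Xi\ \Big|\ \sup_{j\ge1}|x(m_j-1)|/\rho_j<+\infty\Big\}.$$

*Proof.* The constraints of index less than $m_j$ do not involve the free coordinate $m_j-1$. Hence $\pm Me_{m_j-1}\in\Omega_{j-1}$ for every $M>0$. Insert these points in (4.4) with $p=0$, divide by $2M$, and let $M\to+\infty$. This gives (4.5), and positivity outside $W$ follows.

The subspace $W$ is a countable union of closed sets. It does not contain $\sum_j\sqrt{\rho_j}\,e_{m_j-1}$, so it has empty interior. It is therefore meager. □

### 4.2. Tempered Orbits

For $j\ge1$, put $\sigma_j=t_{m_{j+1}-1}$. Then

$$\rho_{j+1}=\sigma_j^{10},\qquad\text{and}\qquad 6\sigma_j\le t_k^3\ \text{ for every }k\in K_2\text{ with }k<m_{j+1}. \tag{4.6}$$

In particular, the constraints of the first $j$ blocks hold on the ball of center $0$ and radius $\sigma_j$. The next result limits the depth to which $(Q_ja_n)_{n\geq 0}$ can enter this ball.

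**Proposition 4.2.** *Suppose that the orbit is tempered. Fix $j\ge1$ and put $\chi_n=(\sigma_j-\|Q_ja_n\|)_+$. Then*

$$(\forall n\in\mathbb N)\quad\chi_{n+1}^2\le\chi_n^2+28R\sigma_j^5\Lambda_n .$$

*Proof.* We omit the indices $j$ and $n$, and write $Q'=\mathrm{Id}-Q$. For $i\in I_n$, let $p_i=P_i(a)=a+v_i$. Since $0\in S_i$, we have $\|p_i\|\le R$ and $\|v_i\|\le R$. We apply (2.3) to two modifications of $p_i$.

First, take $z=Qz$ with $\|z\|\le\sigma$, and let $x=z+Q'p_i$. For $k<m_{j+1}$, (4.6) gives $g_{i,k}(x)=g_{i,k}(z)\le2\sigma-t_k^3\le0$. For $k\ge m_{j+1}$ we have $x(k)=p_i(k)$, whence $g_{i,k}(x)\le t_k\|x-p_i\|\le2Rt_k$. By Lemma 3.1(ii), $d(x,S_i)\le8R\sigma^{10}$. Thus (2.3) yields

$$\langle Qv_i\mid z-Qa-Qv_i\rangle\ge-8R\sigma^{10}\|v_i\|.$$

Minimizing over $z$, we obtain

$$\langle Qv_i\mid Qa\rangle+\|Qv_i\|^2+\sigma\|Qv_i\|\le8R\sigma^{10}\|v_i\|. \tag{4.7}$$

Second, let $J_i=\{k\ge m_{j+1}\mid\zeta_ia(k)\le0\}$, and let $x$ agree with $a$ on $J_i$ and with $p_i$ elsewhere. Then $\|x-p_i\|\le R$ and $\|x\|\le2R$. For $k<m_{j+1}$, $g_{i,k}(x)=g_{i,k}(p_i)\le0$. For $k\in J_i$, $g_{i,k}(x)\le t_k\|x\|$. For the remaining $k$, $g_{i,k}(x)\le t_k\|x-p_i\|$. Again $d(x,S_i)\le8R\sigma^{10}$, and (2.3) yields

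$$\sum_{k\in J_i}v_i(k)^2\le8R^2\sigma^{10}.$$

The union $J_1\cup J_2$ contains every $k\ge m_{j+1}$. When both sets are selected, the Cauchy–Schwarz inequality therefore gives

$$|\langle Q'v_1\mid Q'v_2\rangle|\le3R\sigma^5(\|v_1\|+\|v_2\|). \tag{4.8}$$

Now put $u=Q(a_{n+1}-a_n)=\sum_i\mu_iQv_i$. We claim that

$$\|u\|^2\le\sum_{i\in I_n}\mu_i\|Qv_i\|^2+6R\sigma^5\Lambda. \tag{4.9}$$

Under (A), this holds because $\mu_i^2\le\mu_i$ and, if both sets are selected, $\langle Qv_1\mid Qv_2\rangle\le0$ by Lemma 3.1(v). If (A) fails, then (B) holds with $\mu_1=\mu_2=\mu>1$, and $\lambda_n\le L_n$ means that $\mu\|v_1+v_2\|^2\le\|v_1\|^2+\|v_2\|^2$. Consequently,

$$\begin{aligned}\mu\|Q(v_1+v_2)\|^2&\le\|v_1\|^2+\|v_2\|^2-\|Q'(v_1+v_2)\|^2\\&=\|Qv_1\|^2+\|Qv_2\|^2-2\langle Q'v_1\mid Q'v_2\rangle .\end{aligned}$$

Multiplying by $\mu$ and using (4.8) proves (4.9).

Multiply (4.7) by $\mu_i$, sum over $i$, and use (4.9). Since $Qa_{n+1}=Qa+u$ and $\|u\|\le\sum_i\mu_i\|Qv_i\|$, we get

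$$\langle u\mid Qa_{n+1}\rangle+\sigma\|u\|\le14R\sigma^5\Lambda .$$

Hence $\chi_{n+1}\|u\|\le14R\sigma^5\Lambda$. It remains to observe that

$$\chi_{n+1}^2-\chi_n^2\le2\chi_{n+1}(\chi_{n+1}-\chi_n)\le2\chi_{n+1}\|u\|.\qquad\square$$

We can now prove the main result.

**Theorem 4.2.** *Let $a_0\neq0$, and let $j\ge1$ be such that*

$$\sigma_j\le\min\{\|Q_ja_0\|,\ (5\Gamma)^{-2}\}, \tag{4.10}$$

*which is the case for all large $j$. Then every tempered orbit for the sets (3.4) that starts at $a_0$ satisfies*

$$(\forall n\in\mathbb N)\quad\|a_n\|\ge\sigma_j/16 .$$

*Proof.* Write $\sigma=\sigma_j$. By (4.10), $\chi_0=0$. If $D(a_n)>\sigma^2$ for all $n<q$, Propositions 4.2 and 2.2(i) give $\chi_q^2\le28R\Gamma\sigma^3\le\sigma^2/4$, so that

$$\|Q_ja_q\|\ge\sigma/2. \tag{4.11}$$

This proves the theorem if $D(a_n)>\sigma^2$ for all $n$. Otherwise, let $q$ be the first index with $D(a_q)\le\sigma^2$. Then (4.11) holds. Put $a=a_q$.

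Let $b$ be obtained from $a$ by setting to zero each coordinate $k\ge m_{j+1}$ such that, for some $i$, $k\in K_i$ and $\zeta_ia(k)>0$. For such a pair $(i,k)$, (3.4) gives $|a(k)|\le g_{i,k}(a)_++2Rt_k$. By Lemma 3.1(i), (4.10), and (4.11),

$$\|a-b\|\le V_1(a)+V_2(a)+4R\sigma^{10}\le8R\sigma^2\le\sigma/4\le\|b\|/2 .$$

The point $y=3b/4$ satisfies the sign conditions in (4.1). For $k<m_{j+1}$ we have $g_{i,k}(b)=g_{i,k}(a)\le2\sigma^2$, so convexity and (4.6) give

$$g_{i,k}(y)\le\tfrac32\sigma^2-\tfrac14t_k^3\le0 .$$

Thus $y\in\Omega_j$. Since $b$ is orthogonal to $a-b$, Proposition 4.1 yields

$$\tfrac14\|b\|^2\le\tfrac12\|b\|^2-\|a-b\|^2=\psi(a,y)\le\tfrac34\|b\|\,(2\omega+30\Gamma\sigma^{10}).$$

We conclude that $\omega\ge\|b\|/6-15\Gamma\sigma^{10}\ge\sigma/12-15\Gamma\sigma^{10}\ge\sigma/16$. □

**Corollary 4.1.** *Every infinite-dimensional real Hilbert space contains two closed and convex sets with intersection $\{0\}$ for which, from every nonzero starting point, alternating projections (in either order) and the barycentric method converge weakly but not strongly.*

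*Proof.* Write the space as an orthogonal sum of copies of $\ell^2$, and take the sets of points all of whose components lie in $S_1$, respectively $S_2$. Projections act componentwise. Theorem 4.2, applied to a nonzero component of $a_0$, excludes strong convergence to $0$. Weak convergence to $0$ follows from Remark 1.1. □

**Remark 4.1.** No pair of cones has this property for alternating projections, because the projection onto a closed convex cone sends its polar cone to $0$. In particular, the examples of [3] and [8] do not have it. Kopecká and Paszkiewicz [10] found three subspaces such that every nonzero point admits an order of projections that is not strongly convergent. There the order is chosen after the starting point, whereas Theorem 4.2 holds for all orders at once.

**Corollary 4.2.** *For the sets (3.4), let $\Phi=\frac14\big(d(\cdot,S_1)^2+d(\cdot,S_2)^2\big)$. This function is convex, has a 1-Lipschitz gradient, and has $0$ as its only minimizer. For every $a_0\ne0$ there exists $c>0$ such that:*

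- (i) *$\inf_n\|a_n\|\ge c$ whenever $a_{n+1}=a_n-\lambda_n\nabla\Phi(a_n)$ with $0<\lambda_n\le2\Phi(a_n)/\|\nabla\Phi(a_n)\|^2$, a range that contains $]0,2]$;*
- (ii) *the solution of $\dot x=-\nabla\Phi(x)$ issued from $a_0$ has norm at least $c$ at all nonnegative times, and does not converge strongly.*

*Proof.* We have $\nabla\Phi=\mathrm{Id}-(P_1+P_2)/2$. Thus the iteration in (i) is (1.1) with equal weights, and $2\Phi(a_n)/\|\nabla\Phi(a_n)\|^2=L_n$ for $a_n\neq0$. This number is at least 2 by Lemma 3.1(v). Theorem 4.2 applies under (B), with $\delta=1/3$ and $\varepsilon=\eta=1$, and gives a bound $c$ independent of the steps.

The bound passes to the solution in (ii) because Euler's scheme converges on bounded time intervals. A strong limit of that solution would be a zero of $\nabla\Phi$, hence equal to $0$, which is impossible. □

**Remark 4.2.** Part (i) includes Polyak's step sizes [14], and part (ii) extends the phenomenon found by Baillon [1] to all nonconstant trajectories. Moreover, an average of proximity operators is a proximity operator [12], so $(P_1+P_2)/2$ is the proximity operator of a convex function whose only minimizer is $0$. This observation was applied to Hundal's example in [2]. Here it shows that the failure of strong convergence of the proximal point algorithm, discovered by Güler [7], can occur with unit steps from every starting point other than the minimizer.

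## 5. Unavoidable Exceptions

In this section $S_1$ and $S_2$ are arbitrary sets as in Definition 1.1, in a space $\Xi\neq\{0\}$. Their support functions are denoted by $s_i(u)=\sup_{z\in S_i}\langle u\mid z\rangle$. The first result shows that, for any pair of sets, the exceptional set in a statement such as Theorem 4.1 must be dense.

**Proposition 5.1.** *The points from which some orbit of EMOPP, with suitable $(\delta,\varepsilon,\eta)$, reaches $S$ in at most two iterations form a dense subset of $\Xi$.*

*Proof.* Take $x\notin S$ and translate so that its projection onto $S$ is $0$. Then $s_i\ge0$, and the support function of $S$ vanishes at $x$. By the Fenchel–Moreau theorem, that support function is the lower semicontinuous hull of the infimal convolution of $s_1$ and $s_2$. Hence, for every $\kappa\in\,]0,\|x\|/3[$, there is a vector $u=u_1+u_2$ with

$$\|u-x\|\le\kappa,\qquad s_1(u_1)+s_2(u_2)\le\kappa^2/2 .$$

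We find a suitable starting point within $2\kappa$ of $x$.

Observe first that one iteration sends a point $a=\sum_{i\in J}b_i$ to $0$, provided that

$$(\forall i\in J)\ \ \gamma_i:=\langle a\mid b_i\rangle-s_i(b_i)>0\qquad\text{and}\qquad\|a\|^2>2\sum_{i\in J}s_i(b_i). \tag{5.1}$$

Indeed, use the half-spaces $\{z\mid\langle b_i\mid z\rangle\le s_i(b_i)\}$ and take $\lambda w_i=\|b_i\|^2/\gamma_i$. The step is then $-a$, and $\lambda/L=\|a\|^2/\sum_i\gamma_i<2$.

If $\|u-\tau u_i\|\le\kappa$ for some $i$ and some $\tau\in[0,1]$, then $a=\tau u_i$ satisfies $\|a-x\|\le2\kappa$ and $\|a\|>\kappa$. Thus (5.1) holds with $J=\{i\}$.

Suppose that there is no such pair $(i,\tau)$. If $\langle u\mid u_i\rangle>s_i(u_i)$ for both $i$, then (5.1) holds for $a=u$. Otherwise we may assume that $\langle u\mid u_2\rangle\le s_2(u_2)$. The affine functions $\gamma_i(\tau)=\langle u-\tau u_1\mid u_i\rangle-s_i(u_i)$ satisfy

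$$(\forall\tau\in[0,1])\quad(1-\tau)\gamma_1(\tau)+\gamma_2(\tau)\ge\|u-\tau u_1\|^2-\kappa^2/2>0 .$$

Hence $\gamma_2(0)\le0<\gamma_2(1)$, and $\gamma_1$ is positive at the zero of $\gamma_2$. Both functions are therefore positive at some $\tau\in\,]0,1[$. The point $u-\tau u_1$ is an underrelaxed projection of $u$ onto $\{z\mid\langle u_1\mid z\rangle\le s_1(u_1)\}$. It satisfies (5.1) with $b_1=(1-\tau)u_1$ and $b_2=u_2$.

In each case at most two nontrivial iterations are used, so Definition 1.1 is met for sufficiently small $\delta$, $\varepsilon$, and $\eta$. □

The second result shows that exact projections are needed in Theorem 4.2, even without relaxation.

**Proposition 5.2.** *Suppose that $S=\{0\}$. Then there is an orbit with $a_0\ne0$, $\lambda_n=1$, and $\eta=1/4$ that selects the two sets alternately and converges strongly to $0$.*

*Proof.* If $s_i(u)=0$ for some $i$ and some $u\neq0$, then $P_i(u)=0$ and we are done. Suppose otherwise. Then neither set is $\{0\}$, and so $0$ is interior to neither.

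For each $i$, take points $x_l\notin S_i$ with $x_l\to0$. The unit vector $\nu$ in the direction of $x_l-P_i(x_l)$ satisfies $s_i(\nu)=\langle\nu\mid P_i(x_l)\rangle\le\|x_l\|$. Since $s_i$ is weakly lower semicontinuous and vanishes only at $0$, these unit vectors converge weakly to $0$.

Let $i(n)$ alternate between 1 and 2. We can thus select inductively unit vectors $(\nu_n)_{n\ge0}$ with

$$s_{i(n)}(\nu_n)\le2^{-n}/24,\qquad|\langle\nu_n\mid\nu_k\rangle|\le1/24\quad(k\ne n).$$

Put $u_n=2^{-n}(\nu_n+\nu_{n+2})$ and $a_n=\sum_{k\ge n}u_k$. Then

$$\langle u_n\mid a_{n+1}\rangle\ge4^{-n}\Big(\frac14-\frac4{24}\Big)=\frac{4^{-n}}{12}\ge s_{i(n)}(u_n).$$

Hence the half-space $\{z\mid\langle u_n\mid z-a_{n+1}\rangle\le0\}$ contains $S_{i(n)}$, and $a_{n+1}$ is the projection of $a_n$ onto it. Rule (b) holds because

$$\|u_n\|\ge2^{-n}\ge\|a_n\|/4\ge d(a_n,S_{i(n)})/4.$$

Finally, $a_n\to0$, and $\langle u_0\mid a_0\rangle>0$ shows that $a_0\ne0$. □

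**Remark 5.1.** Orbits with exact projections that are not tempered, such as overrelaxed alternating projections, are covered by Theorem 4.1 but not by Theorem 4.2. We do not know whether some pair of sets keeps all such orbits away from $S$ from every infeasible starting point.
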